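# Sharp Two-Stage Training Dynamics in Transformers with Disentangled Features: One Head Fails, and Many Heads Need No Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Li, Liu and Teng study ReLU attention on tokens that carry a linearly separable component $\mathcal P$ in dimension $d$ and a nonlinear component $\mathcal Q$ at scale $r$. They state that noisy gradient descent learns $\mathcal P$ first and learns $\mathcal Q$ after annealing. We show that the second stage is impossible in their single-head model: the loss on $\mathcal Q$ exceeds an absolute constant for every weight matrix. We then prove a two-stage theorem for the multi-head model, with matching upper and lower bounds. It needs neither annealing nor injected noise, and $\mathcal Q$ may be any balanced finite pattern. On the original data, the two component losses obey $K^2\asymp (K^1)^{(c+o(1))rd^2}$ with an explicit constant $c$, and no number of heads improves the order of this exponent. The second stage therefore takes $\exp(\Theta(1/(rd^2)))$ time with bounded steps and polynomial time with normalized steps. If $\mathcal P$ is hidden in a fraction $\rho$ of the queries, a constant learning rate learns the components at times $\Theta(d^2)$ and $\Theta(1/(\rho r))$.

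**Index Terms:** Two-stage learning, multi-head attention, disentangled features, gradient starvation, finite-time convergence.

## I. Introduction

Transformers often acquire simple regularities well before subtle ones. A language model, for example, may produce grammatical answers long before it produces correct ones. Gong et al. [1] model this behavior by giving each token an *elementary* component $\mathcal P$ and a *specialized* component $\mathcal Q$. Their main result consists of four theorems. In a first stage, one attention head learns $\mathcal P$ and not $\mathcal Q$. After the learning rate is lowered, it learns $\mathcal Q$ and retains $\mathcal P$.

In that account the schedule sets the boundary between the stages, so the contribution of the features is not isolated.

> **The key question:** When does the feature structure alone produce two stages, and how long does each stage last?

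We first determine the elementary stage for any number of heads (Theorem 1). We then identify two barriers to the specialized stage (Theorem 2). A single head cannot fit $\mathcal Q$, which disproves [1, Thm. 3]. With any number of heads, fitting $\mathcal P$ also removes most of the gradient that $\mathcal Q$ needs.

Our main results overcome both barriers. Theorem 3 keeps the data and the joint logistic loss of [1], adds heads, and gives the exact exponential rates of both components. Theorem 4 obtains both stages in polynomial time at a constant learning rate when some queries are masked. All results hold for test loss as well as training loss. At the value $r=d^{-9/4}$ used in [1], the comparison is as follows.

| Quantity | Stated in [1] | Proved here |
|---|---|---|
| Loss on $\mathcal P$ after stage one | $O(d^{-1/2}\log^2d)$ | $\Theta(d^{-1/2}\log d)$ |
| Loss on $\mathcal P$ after stage two | $O((d^{-1/2}\log^2d)^{\alpha/2})$, $\alpha<1$ | $\Theta(d^{-1/2}\log d)$ |
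| Loss on $\mathcal Q$ after stage two | $O(\exp(-d^{9/8}\log d))$ | $\log 2+o(1)$ |
| Steps to reach loss $\exp(-d^{9/8}\log d)$ on $\mathcal Q$ | $\Theta(d^{25/2})$ | $\Theta(d^{19/8}\log d)$ |

The first three rows use the model and algorithm of [1]. The last uses many heads and normalized steps, without weight decay.

*Organization.* Section II discusses earlier work and Section III defines the model. Section IV states the results and Section V concludes. The appendices contain the proofs.

## II. Related Work

*Optimization under In-Context Learning Regimes.* The closest work is [1], from which we take the data, architecture and component losses. Huang et al. [3] derive stages from unequal feature frequencies. Shen et al. [4] prove convergence for in-context classification of Gaussian mixtures. Here the stages come from the geometry of two features that each determine the label.

*Transformers outside In-Context Learning Regimes.* Deora et al. [5] bound the loss of multi-head attention under a realizability condition, and we use their $1/\sqrt m$ scaling. Yüksel et al. [6] study incremental learning of attention patterns. Zhao and Du [7] explain delayed semantic learning by an assumed curvature gap and softmax saturation. Separations between one and several heads are known for other tasks, including XOR; see [8] and its references.

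*Feature Learning.* The distribution originates with Li, Wei and Ma [2], who prove a learning order for wide two-layer networks under noise and annealing. The weight scale $r^{-1/2}$, the signal-noise decomposition and the use of examples without $\mathcal P$ all appear there. Gradient starvation was named in [9] and studied for linearized networks in [10]. LaBonte and Muthukumar [11] prove that a linear shortcut suppresses XOR learning in two-layer networks. For attention, we determine the length of the delay and prove what follows it.

*Techniques.* Our upper bounds use stable activation patterns as in [12], the arc-cosine kernel [13], and normalized steps and margin duality as in [14], [15]. Our lower bounds rest on a new estimate that holds at every width and lets activation patterns change freely (Lemma 3).

## III. Problem Setup

*Notations.* Let $\sigma=\mathrm{ReLU}$, $\ell(x)=\log(1+e^{-x})$ and $\psi=-\ell'$. We set $\sigma'(0)=1/2$; under the noise of [1], this convention almost surely has no effect. Asymptotics refer to $d\to\infty$, and every $o(1)$ is uniform in time. Constants $c,C$ do not depend on $d$, time, or the numbers of heads, tokens and prompts.

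### A. Disentangled Feature Structure

Fix a unit vector $w^\star\in\mathbb R^d$ and a vector $z$ of constant norm $u>0$. A *pattern* consists of distinct vectors $\omega_1,\dots,\omega_J\perp z$, labels $y^{(j)}\in\{\pm1\}$ and probabilities $\pi_j>0$. Its size, Gram matrix, labels and probabilities do not depend on $d$. We write $\nu_j=\pi_jy^{(j)}$ and assume balanced classes, $\sum_j\nu_j=0$.

To generate a token, independently draw a type $j\sim\pi$, a scalar $s\sim1+|\mathcal N(0,1)|$ and a vector $\chi_\perp\sim\mathcal N(0,I-w^\star w^{\star\top})$. With $\chi=sw^\star+\chi_\perp$, its label and components are
$$y=y^{(j)},\qquad p=y\chi/\sqrt d\quad(\mathcal P),\qquad q=z_j:=z+r\omega_j\quad(\mathcal Q).$$
A prompt has $L$ independent tokens. The last is the query, whose label is to be predicted.

The *three-point pattern* gives $z$ label $+1$ and probability $1/2$. It gives each of $z\pm\zeta$ label $-1$ and probability $1/4$, where $\|\zeta\|=r$. This is exactly the distribution of [1].

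### B. One-Layer Transformer Architecture

Head $k\le m$ has weight $U_k=\mathrm{diag}(W_k,V_k)$ and fixed output sign $e_k=(-1)^{k-1}$. The prediction is $f=(h+g)/2$, where
$$h=\frac1{L\sqrt m}\sum_{k\le m}e_k\sum_{i<L}y_i\sigma(p_i^\top W_kp_L),\qquad g=\frac1{L\sqrt m}\sum_{k\le m}e_k\sum_{i<L}y_i\sigma(q_i^\top V_kq_L).$$
The model of [1] is the case $m=1$. Frobenius norms of $W$ and $V$ are taken over all heads.

### C. Training Procedure

We draw $N$ prompts. Each is independently *masked* with probability $\rho$, meaning that $p_L$ is replaced by $0$. The case $\rho=0$ is that of [1]. Let $\widehat L$ be the average of $\ell(y_Lf)$ over these prompts. The trainable entries start as independent $\mathcal N(0,\tau_0^2)$ variables with $\tau_0\asymp d^{-1/2}$, and
$$U_{t+1}=(1-\eta_t\lambda)U_t-\eta_t\nabla\widehat L(U_t)-\eta_t\xi_t,$$
where $\xi_t$ is independent spherical Gaussian noise, possibly zero.

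For a sequence $x$, define its discounted sum by $[x]_0=0$ and $[x]_{t+1}=(1-\eta_t\lambda)[x]_t+\eta_tx_t$. The signal weight is $\overline U_t=-[\nabla\widehat L]_t$, and the noise weight is $\widetilde U_t=U_t-\overline U_t$. Let $\Psi_t\in(0,1)$ be the training average of $\psi(y_Lf)$ at time $t$. We use two clocks:
$$S_t=\sum_{t'<t}\eta_{t'},\qquad \Sigma_t=[\Psi]_t\le\bar S_t:=\min\{S_t,1/\lambda\}.$$

The component losses $K^1_t$ and $K^2_t$ are the averages of $\ell(y_Lh/2)$ and $\ell(y_Lg/2)$ over the training prompts before masking. They equal the surrogate losses of [1] at the current iterate. Their test versions are expectations over a fresh unmasked prompt.

## IV. Two-Stage Optimization of Transformers

**Assumption 1.** Fix any $A\ge5$, and let $A'$ be a sufficiently large constant depending on $A$.

- (a) $d^{-A}\le r\le d^{-2-1/A}$ and $0\le\lambda\le d^{-2-1/A}$. Either $\rho=0$ or $d^{-A}\le\rho\le1/2$.
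- (b) $1\le m\le e^d$, $d^{A'}\le N\le e^d$ and $L\ge md^{A'}$.
- (c) $\eta_t>0$, $\eta_t\Psi_t\le d$ and $\eta_t\lambda\le1/2$.
- (d) If noise is injected, then the schedule is deterministic, the entries of $\widetilde U_t$ have variance $O(1/d)$, and only times $t\le e^d$ are considered.

The model is *wide* if $m\ge d^{A'}$. A schedule is *bounded* if $\eta_t\le d$, and *normalized* if $\eta_t=\eta/\Psi_t$ with $\eta\le d$. A time $t$ is *admissible* if $\Sigma_{t'}\le d^A$ for all $t'\le t$. Since $A$ is arbitrary, this allows any polynomial range of $\Sigma$.

The *original setting* is that of [1], with $N$ and $L$ large polynomials. It has the three-point pattern, $m=1$, $\rho=0$, $r\asymp d^{-9/4}$ and $\lambda\asymp d^{-5/2}$. It uses a rate $\eta_{\rm I}\asymp d^{-1/2}$ for $t_1\asymp1/(\eta_{\rm I}\lambda)$ steps, then $\eta_{\rm II}=\eta_{\rm I}\lambda^2r^2$ for $t_2\asymp1/(\eta_{\rm II}\lambda)$ steps. Its noise keeps the variance of $\widetilde U_t$ at most $\tau_0^2$, so Assumption 1 holds.

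Except for Theorem 2(b.1), all results are under Assumption 1. They hold with probability $1-o(1)$, simultaneously for the indicated times, and for both training and test losses. Put
$$\bar s=1+\sqrt{2/\pi},\qquad\gamma=\frac{\bar s}{4d},\qquad\mathcal E_t(a)=\frac1{1+aS_t}+\frac\lambda a\log\frac a\lambda,$$
where the last term is $0$ if $\lambda=0$.

### A. Elementary Stage

**Theorem 1.** Take any number of heads and any bounded schedule, with or without noise. Let
$$\delta_t=rd^2\log(2+\bar S_t)+\rho r\bar S_t.$$
There is a constant $c_0>0$ such that, whenever $\delta_t\le c_0$:

**(a.1)** $|K^2_t-\log2|\lesssim\delta_t$.

**(a.2)** $K^1_t\asymp\mathcal E_t(d^{-2})$.

**(a.3)** If $K^1_t\to0$, then $\|\overline W_t\|_F=(1+o(1))\gamma^{-1}\log(1/K^1_t)$.

*Messages Behind Theorem 1.* Component $\mathcal P$ is learned on the time scale $S_t\asymp d^2$, while the loss on $\mathcal Q$ stays at $\log2$. In the original setting, $\delta_t\lesssim d^{-1/4}\log d$ throughout both stages, and $K^1_t\asymp d^{-1/2}\log d$ for all $t\ge t_1$. This sharpens the loss bounds of [1, Thms. 2 and 4] and adds matching lower bounds.

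*Proof Sketch.* Symmetry makes $h$ nearly linear in its weights, so its margin follows a scalar recursion. That recursion bounds $\Sigma_t$. The margins of $g$ move by only $O(r\Sigma_t)$, up to a vanishing term. See Appendix B-A.

### B. Specialized Stage

We begin with the barriers.

**Theorem 2.**

**(b.1)** Take the three-point pattern, $m=1$ and any $d,r$. Every $V$ has test loss at least $\frac12\log2$ on $\mathcal Q$. If $L$ exceeds an absolute constant, then with probability at least $1-e^{-N/800}$ the training loss satisfies
$$\inf_VK^2(V)\ge\tfrac18\log2.$$

**(b.2)** Let $\rho=0$. For any pattern, number of heads, schedule, weight decay and noise allowed by Assumption 1, every admissible $t$ satisfies
$$\log(1/K^2_t)\lesssim1+r\Sigma_t\lesssim1+rd^2\log(1/K^1_t).$$
If $m\le d/r^2$, this holds with $r^2$ in place of $r$.

*Messages Behind Theorem 2.* Part (b.1) contradicts [1, Thm. 3(c.2)] for every training algorithm, so a change of architecture is unavoidable. The proof in [1] asserts that four disjoint sets of context positions, defined by signs of scores, each contain about $rL/(2\pi u)$ positions. Membership depends only on the key, and there are only three keys.

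Part (b.2) says that the loss on $\mathcal P$ must become extremely small before the loss on $\mathcal Q$ can vanish. It also shows that polynomially many heads are necessary to attain the rate $r\Sigma_t$.

*Proof Sketch.* Part (b.1) follows from $2\sigma(a)\le\sigma(a+b)+\sigma(a-b)$. Part (b.2) compares both margins with $\Sigma_t$. See Appendix B-B.

To match (b.2), define
$$H_{jj'}=-\frac{u^3}{8\pi}y^{(j)}y^{(j')}\sum_{i,i'}\nu_i\nu_{i'}\sqrt{\|\omega_i-\omega_{i'}\|^2+\|\omega_j-\omega_{j'}\|^2},$$
$$\kappa=\min_{b\ge0,\ \sum_jb_j=1}b^\top Hb,\qquad\vartheta=\frac{\kappa r}{\gamma^2}=\frac{16\kappa}{\bar s^2}\,rd^2.$$
Lemma 5 shows that $\kappa>0$ for every pattern. For the three-point pattern, $\vartheta\approx0.0122\,u^3rd^2$.

**Theorem 3.** Let $\rho=\lambda=0$, and train a wide model without noise.

**(c.1)** At every admissible time,
$$\log(1/K^1_t)=(1+o(1))\gamma^2\Sigma_t+O(\log(2+\gamma^2\Sigma_t)),$$
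$$\log(1/K^2_t)=(1+o(1))\kappa r\Sigma_t+O(1).$$
In particular, $K^2_t\asymp(K^1_t)^{(1+o(1))\vartheta}$.

**(c.2)** For a normalized schedule, $\Sigma_t=\eta t$, and every $t\le d^A/\eta$ is admissible.

**(c.3)** For a bounded schedule, every $t$ with $\log(1+S_t)\le d^{A-3}$ is admissible, and
$$K^2_t\asymp(1+S_t)^{-(1+o(1))\vartheta}.$$

*Messages Behind Theorem 3.* Both components are learned, and $\mathcal P$ is retained. Let $\epsilon\to0$ with $\log(1/\epsilon)$ polynomially bounded, and take $A$ large enough. Normalized steps bring the two losses to $\epsilon$ after
$$(1+o(1))\frac{\log(1/\epsilon)}{\eta\gamma^2}\qquad\text{and}\qquad(1+o(1))\frac{\log(1/\epsilon)}{\eta\kappa r}$$
iterations, respectively. Taking $\eta=d$ gives the last row of the table in Section I. Bounded steps need $S_t=\epsilon^{-(1+o(1))/\vartheta}$, so lowering the learning rate only delays the second stage.

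The scale $r\asymp d^{-2}$ is the true threshold. For $d^{-2}\ll r\le d^{-3/2}$, the order of learning reverses (Remark 1).

*Proof Sketch.* The tangent kernel of $g$ is $r(H+o(1))$. Once $\mathcal P$ is fitted, the margins of $g$ follow gradient ascent on a soft minimum, in the clock $r\Sigma_t$. A duality argument identifies the speed as $\kappa$. See Appendix B-C.

**Theorem 4.** Let $\rho>0$ and $\lambda=o(\rho r)$. Train a wide model without noise, using any bounded schedule. Whenever $S_t\le\min\{d^A,\lambda^{-1}\log d\}$:

**(d.1)** $K^2_t\asymp\mathcal E_t(\rho r)$.

**(d.2)** $K^1_t\lesssim(1+S_t/d^2)^{-1}+\rho rd^2\log d$.

*Messages Behind Theorem 4.* One constant learning rate now produces both stages, at $S_t\asymp d^2$ and $S_t\asymp1/(\rho r)$. By Theorem 1, no number of heads makes the second stage start earlier in order. With $\rho=1/2$ and the values of $r,\lambda,\eta_{\rm I}$ from [1], the stages occur at $t\asymp d^{5/2}$ and $t\asymp d^{11/4}$.

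*Proof Sketch.* Unmasked prompts contribute only $o(1)$ to the margins of $g$. Masked prompts drive a recursion for $1/K^2_t$, which in turn controls the margin of $h$. See Appendix B-D.

### C. Extensions in Spectral Characteristics of Attention Weights

**Corollary 1.**

**(a)** In the original setting, $\|\overline V_t\|_F\lesssim d^{-1/4}\log d$ for all $t\le t_1+t_2$. For $t_1\le t\le t_1+t_2$,
$$\mathrm{Tr}\,W_t=(2/\bar s+o(1))\,d\log d,\qquad|\mathrm{Tr}\,V_t|\lesssim\sqrt{\log d}.$$

**(b)** In Theorem 4, take $\rho=1/2$, $r\asymp d^{-9/4}$ and $\lambda\asymp d^{-5/2}$. Then $\|\overline V_t\|_F\lesssim d^{15/16}$ when $S_t\asymp d^{33/16}$, and $\|\overline V_t\|_F\asymp d^{9/8}\log d$ when $S_t\asymp1/\lambda$. At both times, $\|\overline W_t\|_F\asymp d\log d$.

*Messages Behind Corollary 1.* The reversal of traces stated in [1, Cor. 1] does not occur in the original setting. With many heads and masking, the weight norms do reverse their order, at exactly the scales anticipated in [1]. The proof is in Appendix B-E.

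## V. Conclusion

Disentangled features produce two stages without annealing when $r$ is polynomially smaller than $d^{-2}$ and the model has enough heads. We obtained matching bounds for both stages and an exact exponent relating their losses.

Our positive results on $\mathcal Q$ concern noise-free training with a large polynomial number of heads, where most activation patterns stay fixed. We have not determined the smallest sufficient width. As in [1], the weights are block diagonal and learning is measured by logistic loss.

## Appendix A. Auxiliary Results

### A. Standard Facts

We use Hoeffding's inequality, Gaussian and sub-Gaussian concentration, and the following facts.

**(F1)** The functions $\ell$ and $\psi$ are positive and decreasing, with $1$-Lipschitz logarithms. Also $\psi(x)\le\ell(x)\le e^{-x}$, and these three are comparable on $[-C,\infty)$.

**(F2)** Put $F(\mu)=\mathbb E\ell(\mu s)$ and $G(v)=\sum_j\pi_j\ell(v_j)$. For $\mu\ge0$, integration against the half-normal density gives
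$$F(\mu)\asymp\frac{e^{-\mu}}{1+\mu},\qquad F(\mu)\le e^{-\mu},\qquad\frac{\mathbb E[se^{-\mu s}]}{\mathbb E[e^{-\mu s}]}=1+O\Big(\frac1{1+\mu}\Big).$$
An increasing and a decreasing function of $s$ have nonpositive covariance. Hence $1\le\mathbb E[s\psi(\mu s+v)]/\mathbb E\psi(\mu s+v)\le\bar s<2$ for every real $v$. In the same way, $F''\lesssim|F'|\asymp F$.

**(F3)** (Sauer's lemma.) Homogeneous halfspaces cut out at most $(n+1)^d$ subsets of $n$ points in $\mathbb R^d$.

**(F4)** (Schoenberg [16].) If $x_a$ are distinct Euclidean points and the real numbers $\beta_a$ sum to zero and are not all zero, then $\sum_{a,a'}\beta_a\beta_{a'}\|x_a-x_{a'}\|<0$.

### B. Lemmas

Put $\varepsilon=d^{-5A}$ and
$$\theta(W)=\frac\gamma{\sqrt m}\sum_ke_kW_k^\top w^\star,\qquad\phi_j(M)=\sum_i\nu_i\sigma(z_i^\top Mz_j),\qquad v_j(V)=\frac{y^{(j)}}{2\sqrt m}\sum_ke_k\phi_j(V_k).$$
Write $v_t=v(V_t)\in\mathbb R^J$.

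**Lemma 1 (Long prompts).** Except with probability $\exp(-d^{3A})$, an unmasked prompt with query data $(y,\chi,j)$ has the following properties. Its context type frequencies are within $\varepsilon$ of $\pi$. For all weights and all $k$,
$$\|\nabla_{W_k}(yh/2-\theta^\top\chi)\|_F+\|\nabla_{V_k}(yg/2-v_j)\|_F\le\varepsilon^2/m.$$
If $\max_k\|U_k\|_F\le1/\varepsilon$, then also $|yh/2-\theta^\top\chi|+|yg/2-v_j|\le\varepsilon$.

*Proof.* We have $\nabla_{W_k}(yh/2)=e_kB(W_kp_L)\chi^\top/(2\sqrt{md})$, where
$$B(x)=\frac1L\sum_{i<L}y_i\sigma'(p_i^\top x)p_i=\frac1{2L\sqrt d}\sum_{i<L}\chi_i+\frac1{2L\sqrt d}\sum_{i<L}y_i\,\mathrm{sgn}(\chi_i^\top x)\chi_i.$$
Let $D=2d^{3A}$. Outside an event of probability $O(e^{-D})$, the following hold:

- the first term is $\bar sw^\star/(2\sqrt d)+O(\sqrt{D/L})$;
- the type frequencies are $\pi+O(\sqrt{D/L})$;
- $\sum_i\|\chi_i\|^2\lesssim Ld$ and $\|\chi\|\lesssim\sqrt D$.

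Given the $\chi_i$, the labels are independent uniform signs. By (F3), at most $L^{2d}$ sign vectors occur as $x$ varies. Apply Hoeffding's inequality to each sign vector and each coordinate. With failure probability $e^{-D}$, the second term has norm $O(\sqrt{(D+d\log L)/L})$ for all $x$.

The $V_k$-gradient is linear in the type frequencies. Both gradient errors are therefore $O(\sqrt{D(D+d\log L)/(mL)})$, which suffices for large $A'$. The bound on values follows from Euler's identity, since all these functions are positively homogeneous of degree one. ∎

By a union bound, we may assume that all training prompts satisfy Lemma 1 before masking. Masking sets $h$ and its gradient to zero and leaves $g$ unchanged.

**Lemma 2 (Many prompts).** Group the training prompts by query type and mask status. With probability $1-o(1)$, all queries satisfy $\|\chi\|\le C\sqrt d$, and each group's frequency is $1+O(\varepsilon)$ times its probability. Moreover, the average $\widehat{\mathbb E}$ over any nonempty group satisfies
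$$\big\|(\widehat{\mathbb E}-\mathbb E)[\varphi(\mu s+\beta^\top\chi+v)\,(1,\chi)]\big\|\le\varepsilon\,\mathbb E\varphi(\mu s+v)$$
for all $\varphi\in\{\ell,\psi\}$, $0\le\mu\le d^A$, $|v|\le d^A$ and $\|\beta\|\le d^{-3/4}$. In this range, also
$$\mathbb E\varphi(\mu s+\beta^\top\chi+v)=(1+o(1))\,\mathbb E\varphi(\mu s+v).$$

*Proof.* Choose $C$ with $\Pr(\|\chi\|>C\sqrt d)\le e^{-3d}$. The frequency claim is Hoeffding's inequality. Each group of positive probability thus has at least $cNd^{-A}$ members, and their vectors $\chi$ are independent.

Divide the integrand by $\varphi(\mu+v)$. By (F1), the resulting scalar factor is at most $e^{\|\beta\|\|\chi\|}$. On $\{\|\chi\|\le C\sqrt d\}$, the normalized integrand is bounded by $O(\sqrt d)$ and is $O(d)$-Lipschitz in $(\mu,\beta,v)$. The complement contributes $O(e^{-d})$ to its mean. Hoeffding's inequality on a net of size $\exp(O(d\log d))$ gives uniform error at most $\varepsilon d^{-A-1}$. This suffices, because the event $s\le1+d^{-A}$ shows that $\mathbb E\varphi(\mu s+v)\gtrsim d^{-A}\varphi(\mu+v)$.

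The error in the last claim is at most $\mathbb E[\varphi(\mu s+v)(e^{\|\beta\|\|\chi\|}-1)]$. Given $\chi_\perp$, the first factor decreases in $s$ and the second increases. The expectation is therefore at most the product of their means, and the second mean is $o(1)$. ∎

Lemmas 1 and 2 bound each head's gradient on each prompt by $C/\sqrt m$. Together with Gaussian concentration and a union bound over heads and times, this gives
$$\max_k\|\overline U_{k,t}\|_F\lesssim\Sigma_t/\sqrt m,\qquad\max_k\|\widetilde U_{k,t}\|_F\lesssim\sqrt d,\qquad\|\theta(\widetilde W_t)\|\le\varepsilon_0:=C/d.\tag{1}$$
Without noise, $\widetilde U_t=\alpha_tU_0$ with $\alpha_t=\prod_{t'<t}(1-\eta_{t'}\lambda)\in(0,1]$, so no union over times is needed. In particular, the value bound of Lemma 1 applies at all admissible times.

**Lemma 3 (A bound at every width).** With probability $1-o(1)$, at all admissible times,
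$$\|v(\widetilde V_t)\|\lesssim r\sqrt d,\qquad\|v_t\|\lesssim r(\Sigma_t+\sqrt d).$$
If $m\le d/r^2$, then also $\|v_t\|\lesssim1+r^2\Sigma_t$.

*Proof.* Since $\sum_i\nu_i=0$, subtracting $\sigma(z^\top Mz_j)$ from each term gives
$$|\phi_j(M)|\le r\max_i|\omega_i^\top Mz_j|\qquad\text{for every }M.\tag{2}$$

*One head.* Let $M$ have independent standard Gaussian entries, and let $0<\tau\lesssim d^{-1/2}$. Write $z_i^\top Mz_j=X+rY_{ij}$ with $X=z^\top Mz$. Let $Y$ be the maximum of all $|Y_{ij}|$ and $|\omega_i^\top Mz_j|$. It is sub-Gaussian with bounded norm, and it is independent of $X$ because $\omega_i\perp z$.

Let $\|\Delta\|_F\le\delta$. If $|X|>rY+C\delta/\tau$, all scores have one common sign on the segment from $\tau M$ to $\tau M+\Delta$. There the gradient of $\phi_j$ is $0$ or $r\sum_i\nu_i\omega_iz_j^\top$, so $\phi_j$ changes by $O(r\delta)$. In every case, the change is $O(\delta)$ by Lipschitz continuity and $O(r\tau Y+r\delta)$ by (2). Thus
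$$\sup_{\|\Delta\|_F\le\delta}|\phi_j(\tau M+\Delta)-\phi_j(\tau M)|\lesssim r\delta+r\tau T,$$
where
$$T=\min\{Y,\delta/(r\tau)\}\,\mathbf 1\{|X|\le rY+C\delta/\tau\}.$$
The density of $X$ is bounded, so
$$\mathbb E[T\mid Y]\lesssim\min\{Y,\delta/(r\tau)\}\,(rY+\delta/\tau)\le2Y\delta/\tau.$$
Since $T\le Y$, we obtain $\mathbb Ee^T\le1+\mathbb E[Te^Y]\le e^{C\delta/\tau}$.

*All heads.* Take $\delta=R/\sqrt m$ for an integer $R\ge1$. By Markov's inequality, $\sum_kT_k\le Cm\delta/\tau+3d+R$ except with probability $e^{-3d-R}$. On this event, moving every head by at most $\delta$ changes $v$ by $O(r(R+\sqrt d))$.

By (2), the variables $\phi_j(\tau M_k)$ are independent and identically distributed with sub-Gaussian norm $O(r\tau)$. Also $|\sum_ke_k|\le1$. Hence $\|v((\tau M_k)_k)\|\lesssim r\tau\sqrt d$ except with probability $O(e^{-3d})$.

Take a union bound over $R$, and over $t\le e^d$ if there is noise, and apply (1). Without noise, use the event for $V_0$ and the identity $v(\alpha V_0+\Delta)=\alpha v(V_0+\Delta/\alpha)$.

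*Few heads.* Each $\overline V_{k,t}$ is a combination of matrices $z_iz_j^\top$ with total absolute coefficient $O(\Sigma_t/\sqrt m)$. Since $\omega_{i'}^\top z_i=O(r)$, (2) gives
$$\|v_t\|\lesssim r^2\Sigma_t+r\tau m^{-1/2}\sum_kY_k.$$
Except with probability $e^{-3d}$, the last term is $O(r\tau(\sqrt m+\sqrt d))$. This is $O(1)$ when $m\le d/r^2$. ∎

Let $\mu_t=\langle w^\star,\theta(\overline W_t)\rangle$. Let $b^P_{t,j}$ and $b^M_{t,j}$ be the contributions to $\Psi_t$ from unmasked and masked prompts of query type $j$. Put $b_t=b^P_t+b^M_t$ and $\Psi^P_t=\sum_jb^P_{t,j}$.

**Lemma 4 (Reduced dynamics).** At admissible times,
$$b^P_{t,j}=(1+o(1))(1-\rho)\pi_j\mathbb E\psi(\mu_ts+v_{t,j}),\qquad b^M_{t,j}=(1+o(1))\rho\pi_j\psi(v_{t,j}),\tag{3}$$
$$\mu_{t+1}=(1-\eta_t\lambda)\mu_t+(1+o(1))\eta_t\gamma^2(1-\rho)\sum_j\pi_j\mathbb E[s\psi(\mu_ts+v_{t,j})],\tag{4}$$
$$\mu_{t+1}\asymp\gamma^2[\Psi^P]_{t+1},\qquad K^1_t=(1+o(1))F(\mu_t),\qquad K^2_t=(1+O(\varepsilon))G(v_t),\tag{5}$$
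$$\big\|\overline W_t-(\mu_t/\gamma)(e_kw^\star w^{\star\top}/\sqrt m)_k\big\|_F\lesssim1.\tag{6}$$

*Proof.* Put $\beta_t=\theta(\overline W_t)-\mu_tw^\star$. We show by induction that
$$0\le\mu_t\le2\gamma^2\Sigma_t,\qquad\|\beta_t\|\le\varepsilon_0+Cd\varepsilon\gamma^2\Sigma_t.$$
These bounds and (1) imply $\|\theta(W_t)-\mu_tw^\star\|\le3\varepsilon_0$. Each unmasked training margin is therefore $\mu_ts+v_{t,j}+o(1)$, and each masked one is $v_{t,j}+O(\varepsilon)$. Lemma 3 puts $v_t$ in the range of Lemma 2, so (F1) gives (3).

Let $\psi_n$ be the value of $\psi(y_Lf)$ on prompt $n$. Lemma 1 gives
$$\theta(\overline W_{t+1})=(1-\eta_t\lambda)\theta(\overline W_t)+\frac{\eta_t\gamma^2}N\sum_{n\text{ unmasked}}\psi_n\,(\chi^n+O(\varepsilon)).$$
Project onto $w^\star$ and apply Lemma 2 with $\beta=0$. This proves (4). With (F2), it also gives the inductive bound on $\mu_{t+1}$ and the first part of (5).

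For the orthogonal projection, apply Lemma 2 at $\theta(W_t)$. Gaussian integration by parts gives $\mathbb E[\psi(\theta^\top\chi+v)\chi_\perp]=\theta_\perp\mathbb E\psi'(\theta^\top\chi+v)$, and $-\psi\le\psi'\le0$. Hence
$$\beta_{t+1}=(1-\eta_t\lambda-\lambda_t')\beta_t-\lambda_t'\,\theta(\widetilde W_t)_\perp+O(d\varepsilon\gamma^2\eta_t\Psi_t),$$
with $0\le\lambda'_t\le2\gamma^2\eta_t\Psi_t\le1/2$. The triangle inequality closes the induction.

The training losses in (5) follow from Lemmas 1 and 2. For the test losses, the same lemmas handle all prompts outside the exceptional event of Lemma 1. The actual and limiting losses have second moments $e^{O(d)}$ by (1). By Cauchy–Schwarz, the exceptional event contributes at most $\exp(O(d)-d^{3A}/2)$. This is negligible because $F(\mu_t),G(v_t)\ge e^{-2d^A}$.

Finally, summing the gradient estimate of Lemma 1 shows that $\overline W_t$ is within $o(1)$ of $(e_kw^\star\theta(\overline W_t)^\top/(\gamma\sqrt m))_k$. Since $\|\beta_t\|/\gamma\lesssim1$, (6) follows. ∎

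**Lemma 5 (Wide models).** The matrix $H$ is positive definite. For a wide model without noise, with probability $1-o(1)$ there is a time-independent matrix $\widehat H=H+o(1)$ with the following property. At admissible times with $\lambda S_t\le\log d$,
$$v_t=r\widehat H[b]_t+o(1),\qquad\|\overline V_t\|_F=\Theta(\sqrt r\,\Sigma_t)+o(1).$$

*Proof.* For $x\ne0$, apply (F4) to the distinct points $(\omega_i,\omega_j)$ with coefficients $\nu_iy^{(j)}x_j$. This gives $x^\top Hx>0$.

Let $\Gamma_j=\nabla v_j(V_0)$ and $\widehat H_{jj'}=\langle\Gamma_j,\Gamma_{j'}\rangle/r$. The matrices $z_iz_j^\top$ and $z_{i'}z_{j'}^\top$ have inner product $u^4+O(r^2)$ and angle
$$\angle=\frac ru\sqrt{\|\omega_i-\omega_{i'}\|^2+\|\omega_j-\omega_{j'}\|^2}+O(r^2).$$
A spherical Gaussian matrix has positive inner product with both with probability $\frac12-\frac{\angle}{2\pi}$. The constant terms cancel because $\sum_i\nu_i=0$. Thus $\mathbb E\langle\Gamma_j,\Gamma_{j'}\rangle=rH_{jj'}+O(r^2)$. The variance is $O(1/m)$, so $\widehat H=H+o(1)$.

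We have $\alpha_t\ge e^{-2\lambda S_t}\ge d^{-2}$. Call head $k$ *stable* if $|z_i^\top V_{k,0}z_j|>Cd^{A+2}/\sqrt m$ for all $i,j$. By (1), the scores of a stable head keep their initial signs on the segment from $\alpha_tV_{k,0}$ to $V_{k,t}$. A head is unstable with probability $O(d^{A+5/2}/\sqrt m)$. By Markov's inequality, with probability $1-o(1)$ at most $\varepsilon^2m$ heads are unstable.

Each head's gradient has norm $O(m^{-1/2})$, so $\|\nabla v_j-\Gamma_j\|_F\lesssim\varepsilon$ on all these segments. Using Lemma 1,
$$\overline V_t=\sum_j[b_j]_t\Gamma_j+O(\varepsilon\Sigma_t),\qquad v_{t,j}=v_j(\widetilde V_t)+\langle\Gamma_j,\overline V_t\rangle+O(\varepsilon\Sigma_t).$$
Lemma 3 gives $v(\widetilde V_t)=o(1)$. Both claims follow, since $[b]_t$ is nonnegative with coordinate sum $\Sigma_t$. ∎

**Lemma 6 (Reciprocal loss).** Let $a>0$ satisfy $\lambda=o(a)$ and $\eta_ta=o(1)$. Consider either of the following recursions, started at zero.

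- (i) $\mu_{t+1}=(1-\eta_t\lambda)\mu_t+\eta_ta_tF(\mu_t)$, where $0\le a_t\lesssim a$. Put $Z_t=1/F(\mu_t)$.
- (ii) $x_{t+1}=(1-\eta_t\lambda)x_t+\eta_ta\widehat H\tilde b_t$, where $\tilde b_{t,j}=(1+o(1))\pi_j\psi(x_{t,j})$. Put $Z_t=1/G(x_t)$ and $a_t=a$.

Then $Z_t\ge1$, $Z_{t+1}=(1+o(1))Z_t$, and
$$ca_t-C\lambda Z_t\log(eZ_t)\le\frac{Z_{t+1}-Z_t}{\eta_t}\le Ca-c\lambda Z_t\log(eZ_t).\tag{7}$$
If $a_t\asymp a$, then $1/Z_t\asymp\mathcal E_t(a)$.

*Proof.* The recursions give $\lambda\mu_t\lesssim a$ and $\lambda\|x_t\|\lesssim a$. Each step therefore has length $o(1)$. By (F1) and (F2), the loss and its partial derivatives change by factors $1+o(1)$ along a step.

In case (i), the mean value theorem gives $Z_{t+1}-Z_t=\eta_tk_t(a_t-\lambda\mu_tZ_t)$ with $k_t\asymp1$. By (F2), $\mu_t\le\log Z_t$, and $\mu_t\gtrsim\log(eZ_t)$ once $Z_t\ge C$.

In case (ii), suppose $Z_t\ge1$ and write $G=G(x_t)$. Then $x_{t,j}\ge-C$, so $\|\tilde b_t\|\asymp G$. For some $b'$ with $b'_j=(1+o(1))\tilde b_{t,j}$,
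$$G(x_t)-G(x_{t+1})=\eta_t\big(a\,b'^\top\widehat H\tilde b_t-\lambda\,b'^\top x_t\big).$$
Positive definiteness gives $b'^\top\widehat H\tilde b_t\asymp G^2$. Since $x\le\log(1/\ell(x))$ and $y\log(e/y)$ increases on $(0,1]$,
$$-CG\le b'^\top x_t\le CG\log(e/G).$$
Once $Z_t\ge C$, every $x_{t,j}$ is at least $c\log(eZ_t)$, so $b'^\top x_t\gtrsim G\log(e/G)$. Now divide by $G(x_t)G(x_{t+1})$.

In both cases this proves (7); for bounded $Z_t$, the terms in $\lambda$ are absorbed because $\lambda=o(a)$.

In case (i), $Z_t\ge1$ because $\mu_t\ge0$. Now suppose $a_t\asymp a$. Put $Z_\star=(a/\lambda)/\log(a/\lambda)$, which tends to infinity, with $Z_\star=\infty$ if $\lambda=0$. By (7), $Z_t$ increases by $\Theta(a\eta_t)$ while $Z_t\le cZ_\star$, and it decreases while $Z_t\ge CZ_\star$. It starts at $1/\log2$, changes by a factor $1+o(1)$ per step, and never increases by more than $Ca\eta_t$. Induction gives $Z_t\ge1$ and $Z_t\asymp\min\{1+aS_t,Z_\star\}$. ∎

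## Appendix B. Proofs for Theorems and Corollary

### A. Elementary Stage: Proof of Theorem 1

The sequence $\delta_t$ is nondecreasing. Suppose $\delta_t\le c_0$, and suppose inductively that all $t'<t$ are admissible with $\|v_{t'}\|\le1$.

By (4), Lemma 6(i) applies up to time $t$ with $a_{t'}\asymp d^{-2}$. Hence $F(\mu_t)\asymp\mathcal E_t(d^{-2})\gtrsim1/(1+\bar S_t)$, and so $\mu_t\lesssim\log(2+\bar S_t)$. Masked prompts form at most a fraction $2\rho$ of the sample. By (5),
$$\Sigma_t\lesssim d^2\mu_t+\rho\bar S_t\lesssim\delta_t/r.\tag{8}$$
For small $c_0$, time $t$ is therefore admissible, and Lemma 3 gives $\|v_t\|\le C\delta_t\le1$. This closes the induction.

Parts (a.1) and (a.2) follow from (5). If $K^1_t\to0$, then (F2) gives $\mu_t=(1+o(1))\log(1/K^1_t)$, and (6) gives (a.3). ∎

### B. Barriers: Proof of Theorem 2

**(b.1)** Consider a prompt with query $z$. Let $n_0,n_+,n_-$ count the context keys $z,z+\zeta,z-\zeta$. With $a=z^\top Vz$ and $b=\zeta^\top Vz$,
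$$Lg=n_0\sigma(a)-n_+\sigma(a+b)-n_-\sigma(a-b).$$
Convexity of $\sigma$ gives $\mathbb E[g\mid y_L=1]\le0$. By Jensen's inequality, the test loss given $y_L=1$ is at least $\log2$. This proves the first claim.

If $n_0\le2\min\{n_+,n_-\}$, then simultaneously for all $V$,
$$Lg\le\min\{n_+,n_-\}\,\big(2\sigma(a)-\sigma(a+b)-\sigma(a-b)\big)\le0.$$
The vector $(2n_+-n_0,\,2n_--n_0)$ is a sum of independent, identically distributed centered vectors whose coordinates have correlation $1/3$. By the central limit theorem, it lies in the nonnegative quadrant with probability tending to
$$\frac14+\frac{\arcsin(1/3)}{2\pi}>0.3.$$
For large $L$, each prompt therefore has a positive query and such counts with probability at least $0.15$. By Hoeffding's inequality, at least $N/8$ prompts do, except with probability $e^{-N/800}$. Each has loss at least $\log2$ for every $V$.

**(b.2)** By (5) and (F1), $\log(1/K^2_t)\le\|v_t\|+C$. Since $\rho=0$, (5) and (F2) give $\Sigma_t\lesssim d^2\mu_t\lesssim d^2\log(1/K^1_t)$. Both claims now follow from Lemma 3. ∎

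### C. Specialized Stage: Proof of Theorem 3

*Component $\mathcal P$.* Put $X_t=\gamma^2\Sigma_t$, whose increments are $o(1)$. By (5), $\mu_t\asymp X_t$. Since $rd^2=o(1)$, Lemma 3 gives $\|v_t\|=o(1+\mu_t)$. Uniformly in $s\ge1$, therefore,
$$\psi(\mu_ts+v_{t,j})=\exp\big(-\mu_ts-v_{t,j}+O(e^{-\mu_t/2})\big).\tag{9}$$
Combining (3), (4), (9) and (F2),
$$\mu_{t+1}-\mu_t=\Big(1+o(1)+O\big(\tfrac1{1+X_t}\big)\Big)(X_{t+1}-X_t).$$
Sum this identity and use (3), (5) and (F2). Each of $\mu_t$, $\log(1/K^1_t)$ and $\log(1/\Psi_t)$ equals
$$(1+o(1))X_t+O(\log(2+X_t)).\tag{10}$$

*Component $\mathcal Q$.* Let $x_t=r\widehat H[b]_t$, so that $v_t=x_t+o(1)$ by Lemma 5. Define
$$\Lambda(x)=-\log\sum_j\pi_je^{-x_j},\qquad\hat b_t=b_t/\Psi_t,\qquad I_t=r\sum_{t'<t}\eta_{t'}\Psi_{t'}\,\hat b_{t'}^\top H\hat b_{t'}.$$
The steps taken while $\Sigma_t\le d^2\log d$ change $x$ and $I$ by $o(1)$ in total. After them, $\mu_t\gtrsim\log d$. Then (3) and (9) give $\hat b_t=(1+o(1))\nabla\Lambda(x_t)$ coordinatewise. Each increment $x_{t+1}-x_t=r\eta_t\Psi_t\widehat H\hat b_t$ is $o(1)$, and $\hat b_t^\top H\hat b_t\ge\kappa$. The mean value theorem gives
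$$\Lambda(x_t)=(1+o(1))I_t+o(1),\qquad I_t\ge\kappa r\Sigma_t.\tag{11}$$

For the reverse bound, let $b_\star$ attain $\kappa$ and put $\bar b=[b]_t/\Sigma_t$. By convexity, $I_t\ge r\Sigma_t\,\bar b^\top H\bar b$. Also $2b_\star^\top H\bar b\le\kappa+\bar b^\top H\bar b$. Hence
$$\Lambda(x_t)\le\min_jx_{t,j}+C\le b_\star^\top x_t+C\le\tfrac12\kappa r\Sigma_t+(\tfrac12+o(1))I_t+C.$$
With (11), this yields $\Lambda(x_t)=(1+o(1))\kappa r\Sigma_t+O(1)$.

By (11), $\Lambda(x_t)\ge-o(1)$, so all $x_{t,j}\ge-C$. Thus $K^2_t\asymp e^{-\Lambda(x_t)}$ by (F1) and (5). The power law follows from (10), because $\kappa r\Sigma_t=\vartheta X_t$ and $\vartheta\log d=o(1)$. This proves (c.1).

*Schedules.* Part (c.2) is the definition of $\Sigma_t$. For (c.3), write
$$\gamma^2S_t=\sum_{t'<t}(X_{t'+1}-X_{t'})/\Psi_{t'}.$$
Apply (10) to all terms for an upper bound, and to the terms with $X_{t'}\ge X_t-1$ for a lower bound. At admissible times this gives
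$$\log(1+\gamma^2S_t)=(1+o(1))X_t+O(\log(2+X_t)).$$
If $\log(1+S_t)\le d^{A-3}$, then $\Sigma_t\lesssim d^{A-1}$. Since $\Sigma_{t+1}\le\Sigma_t+d$, admissibility follows by induction. Multiplying the last display by $\vartheta$ gives $\kappa r\Sigma_t=(1+o(1))\vartheta\log(1+S_t)+o(1)$, which proves (c.3). ∎

**Remark 1.** The only upper bound on $r$ used in Appendix A is $r\le d^{-3/2}$. Take $d^{-2}\ll r\le d^{-3/2}$ and a bounded schedule in the setting of Theorem 3. While $S_t=o(d^2)$, (5) gives $\mu_t=o(1)$, so $K^1_t=\log2+o(1)$. By (3) and Lemma 5, Lemma 6(ii) applies with $a=r$ and gives $K^2_t\asymp1/(1+rS_t)$. Thus $\mathcal Q$ is learned first.

### D. Specialized Stage: Proof of Theorem 4

All the stated times are admissible, since $\Sigma_t\le S_t\le d^A$. Put $x_t=r\widehat H[b^M]_t$. We show by induction that $\mu_t\le A\log d$.

Suppose this holds through time $t$. By Lemma 5 and (5), for all $t'\le t$,
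$$v_{t'}=x_{t'}+O(rd^2\mu_{t'})+o(1)=x_{t'}+o(1).$$
By (3), $x$ follows Lemma 6(ii) with $a=\rho r$. So $G(x_{t'})\le1$, $G(x_{t'})\asymp\mathcal E_{t'}(\rho r)$ and $v_{t',j}\ge-C$. By (4) and (F1), $\mu$ then follows Lemma 6(i) with
$$a=d^{-2},\qquad a_{t'}\asymp d^{-2}G(x_{t'}).$$
Put $Z_t=1/F(\mu_t)$. If $t+1$ is in the stated range, (7) gives $e^{\mu_{t+1}}\le Z_{t+1}\le2+CS_{t+1}/d^2\le d^A$. This closes the induction and proves (d.1).

For (d.2), we have
$$a_t\gtrsim d^{-2}\Big(\frac1{1+\rho rS_t}+\frac\lambda{\rho r}\Big).$$
Let $Z^\circ=c/(\rho rd^2\log d)$ with $c$ small. When $Z_t\le Z^\circ$, the second term dominates the negative term in (7). Hence $Z_t$ increases whenever $Z_t\le Z^\circ$, and it increases by at least $c\eta_t/d^2$ if also $S_t\le1/(\rho r)$. It changes by a factor $1+o(1)$ per step. Therefore $Z_t\gtrsim\min\{1+S_t/d^2,Z^\circ\}$, which is (d.2). ∎

### E. Spectral Characteristics: Proof of Corollary 1

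**(a)** Put $\delta=d^{-1/4}\log d$. By (8), $r\Sigma_t\lesssim\delta$. The gradient formula writes $\overline V_t$ as a combination of matrices $z_iz_j^\top$ with total absolute coefficient $O(\Sigma_t)$. Let $a_t$ be the sum of these coefficients. Then $\overline V_t=a_tzz^\top+O(\delta)$ in Frobenius norm.

There are polynomially many steps. So with probability $1-o(1)$, all scores of $\widetilde V_t$ are $O(\sqrt{\log d/d})$, and the traces of $\widetilde W_t$ and $\widetilde V_t$ are $O(\sqrt{\log d})$.

If $|a_t|>C\delta$, all scores of $V_t$ have the same sign. Every training context has $L^{-1}\sum_{i<L}y_i=O(\varepsilon)$ by Lemma 1. In this case,
$$|a_{t+1}|\le(1-\eta_t\lambda)|a_t|+C\varepsilon\eta_t\Psi_t.$$
Otherwise, $|a_{t+1}|\le C\delta+\eta_t\lesssim\delta$. Induction gives $|a_t|\lesssim\delta+\varepsilon\Sigma_t\lesssim\delta$. This bounds $\|\overline V_t\|_F$. It also bounds $\mathrm{Tr}\,V_t$, because $\overline V_t$ has rank at most two.

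For $t\ge t_1$, Theorem 1 gives $\mu_t=(\frac12+o(1))\log d$. By (6), $\mathrm{Tr}\,W_t=\mu_t/\gamma+O(\sqrt d)$, as required.

**(b)** At $S_t\asymp d^{33/16}$, Theorem 1 gives $\|\overline W_t\|_F\asymp d\log d$. Lemma 5 gives $\|\overline V_t\|_F\lesssim\sqrt r\,S_t\asymp d^{15/16}$.

At $S_t\asymp1/\lambda$, (d.2) and the bound $\mu_t\le A\log d$ give $\mu_t\asymp\log d$. So (6) gives the claim on $\overline W_t$. By (d.1) and Lemma 3, $r\Sigma_t\gtrsim\log d$. Conversely, (3) gives $\Psi_{t'}\lesssim G(v_{t'})\asymp\mathcal E_{t'}(r/2)$, so
$$\Sigma_t\le\sum_{t'<t}\eta_{t'}\Psi_{t'}\lesssim r^{-1}\log d.$$
Lemma 5 now gives $\|\overline V_t\|_F\asymp r^{-1/2}\log d\asymp d^{9/8}\log d$. ∎

## References

[1] Z. Gong, S. Li, Y. Liu and J. Teng, "Disentangling feature structure: A mathematically provable two-stage training dynamics in transformers," arXiv:2502.20681. Statements are quoted from the revised version.

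[2] Y. Li, C. Wei and T. Ma, "Towards explaining the regularization effect of initial large learning rate in training neural networks," *NeurIPS*, 2019.

[3] Y. Huang, Y. Cheng and Y. Liang, "In-context convergence of transformers," arXiv:2310.05249.

[4] W. Shen, R. Zhou, J. Yang and C. Shen, "On the training convergence of transformers for in-context classification of Gaussian mixtures," arXiv:2410.11778.

[5] P. Deora, R. Ghaderi, H. Taheri and C. Thrampoulidis, "On the optimization and generalization of multi-head attention," *TMLR*, 2024.

[6] O. K. Yüksel, R. Alvarez Lucendo and N. Flammarion, "Incremental learning of sparse attention patterns in transformers," arXiv:2602.19143.

[7] J. Zhao and X. Du, "Syntax vs. semantics: How transformers learn deep dependencies," *ICML*, 2026, arXiv:2608.26139.

[8] D. Hsu and M. Xu, "Attention-based representations for multi-task computation," arXiv:2608.04243.

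[9] R. Tachet, M. Pezeshki, S. Shabanian, A. Courville and Y. Bengio, "On the learning dynamics of deep neural networks," arXiv:1809.06848.

[10] M. Pezeshki, S.-O. Kaba, Y. Bengio, A. Courville, D. Precup and G. Lajoie, "Gradient starvation: A learning proclivity in neural networks," *NeurIPS*, 2021.

[11] T. LaBonte and V. Muthukumar, "SGD provably prioritizes a shortcut spurious feature in the XOR model," arXiv:2606.30444.

[12] S. S. Du, X. Zhai, B. Póczos and A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," *ICLR*, 2019.

[13] Y. Cho and L. K. Saul, "Kernel methods for deep learning," *NeurIPS*, 2009.

[14] M. S. Nacson, J. D. Lee, S. Gunasekar, P. Savarese, N. Srebro and D. Soudry, "Convergence of gradient descent on separable data," *AISTATS*, 2019.

[15] Z. Ji and M. Telgarsky, "Characterizing the implicit bias via a primal-dual analysis," *ALT*, 2021.

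[16] I. J. Schoenberg, "On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space," *Annals of Mathematics*, vol. 38, pp. 787–793, 1937.
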